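# HOW LARGE AN AUTOMATON CAN $N$ NEURONS SIMULATE EXACTLY?

Claude

*Autonomous unpublished manuscript*

This article concerns recurrent networks of $N$ neurons with real weights that read one bit per step and whose output, an affine function of the state, is always exactly 0 or 1. Siegelmann showed that such networks simulate all finite automata whenever the activation function has different finite limits at $\pm\infty$. We ask how many states the minimal automaton of a network can have. For threshold neurons the number is at most $2^N+1$. We prove that *every continuous* activation function with such limits attains $2^{2^{\Omega(N^2)}}$ states, and that a typical one, in the sense of Baire category, never exceeds $2^{2^{O(N^2\log N)}}$. For tanh and the logistic function we derive a fourfold exponential upper bound from Schanuel's conjecture.

*Key words:* recurrent neural networks, finite state automata, exact simulation, succinctness.

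## 1. INTRODUCTION

A recurrent network has finitely many neurons but a continuum of states. When it behaves as a finite automaton, it is therefore not obvious that the size of the network limits the size of the automaton. We study this question for networks that read a binary word $u_1u_2\cdots$ according to

$$x(t+1)=\varrho\bigl(Ax(t)+b\,u_{t+1}+c\bigr),\qquad y(t)=d\cdot x(t)+d_0 . \tag{1}$$

Here $x(t)\in\mathbb R^N$, and the activation function $\varrho$ acts on each coordinate. The weights and the initial state $x(0)$ are arbitrary reals.

### 1.1. Exact Networks

Siegelmann (1996) proved that every finite automaton can be simulated as soon as

$$t_+=\lim_{x\to\infty}\varrho(x)\ \text{ and }\ t_-=\lim_{x\to-\infty}\varrho(x)\ \text{ are finite and different.} \tag{$\star$}$$

Her simulation involves no approximation. Even if the neurons never saturate, certain affine combinations of them are exactly Boolean at all times. Accordingly, we call a network *exact* if $y(t)\in\{0,1\}$ for all inputs and all $t$.

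Her theorem bounds the number of neurons in terms of the number of states. We ask for the opposite bound. Let $S_\varrho(N)$ be the supremum, over exact networks of $N$ neurons, of the number of states in the minimal automaton of the accepted language.

The Heaviside function gives $S_\varrho(N)\le 2^N+1$. The saturated-linear function gives $S_\varrho(N)=\infty$ for large $N$, since its networks operate stacks exactly (Siegelmann and Sontag 1995). Both functions are constant on intervals, and neither indicates what to expect of other neurons.

### 1.2. Neurons and States

We prove three bounds. Logarithms are to base 2.

1. For every continuous $\varrho$ with property $(\star)$, $\log\log S_\varrho(N)=\Omega(N^2)$ (Theorem 1).
2. For a residual set of these functions, $\log\log S_\varrho(N)\le(1+o(1))N^2\log N$ (Theorem 2). The set includes strictly increasing analytic functions arbitrarily close to tanh.
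3. For tanh and the logistic function, Schanuel's conjecture implies that $S_\varrho(N)$ is at most fourfold exponential in $N$ (Theorem 3).

For a typical continuous neuron, then, exact networks accept precisely the regular languages, whatever their weights, and

$$S_\varrho(N)=2^{2^{N^{2+o(1)}}}.$$

The quantity at the top is the number of weights. In the lower bound, a constant number of additional weights squares the number of states. In the upper bound, each weight pays for at most one independent coincidence among the values of $\varrho$.

Siegelmann concluded that the neuron may be chosen freely if the power of a finite automaton is all one needs. Theorem 1 shows that the choice can have a large effect on size. Replacing an exact network of $N$ tanh neurons may require $2^{\Omega(N^2)}$ threshold neurons.

We do not close the factor $\log N$ between Theorems 1 and 2, or the larger gap between Theorems 1 and 3.

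## 2. PREVIOUS EFFORT

Most work on size asks how many neurons suffice for *all* automata with $s$ states. For threshold networks this was studied by Alon *et al.* (1991). The answer is of order $\sqrt s$ when several steps or layers per letter are allowed (Indyk 1995, Horne and Hush 1996).

Work on *succinct* networks is closer to ours. Šíma and Wiedermann (1998) translated regular expressions into threshold networks of linear size. Carrasco *et al.* (1999) encoded nondeterministic automata in sigmoid networks of linear size. These constructions save a single exponential.

Without exactness, a fixed sigmoid network is already Turing universal (Kilian and Siegelmann 1996). Robustness to noise restores regularity, with bounds that depend on the noise (Casey 1996, Maass and Orponen 1998). We assume no robustness.

Finite-valued output does not by itself suggest an elementary bound. For automata with polynomial updates, even deciding whether the output is always zero is Ackermann-hard (Benedikt *et al.* 2017). From that proof we take the idea of a register that is annihilated by an illegal step. Repeated squaring is familiar from Lipton (1976), and addressing a table by row and column from the $\sqrt s$ constructions. Our neurons cannot be assumed to count or multiply exactly. We use periodic orbits instead, arranged so that the same few registers serve all levels of the squaring.

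The transcendence inequality behind Theorem 2 comes from the theory of generic functions (Zilber 2002, Wilkie 2005). Theorem 3 combines Schanuel's conjecture with linear equations in multiplicative groups, as Günaydın and Martin-Pizarro (2010) did for a different problem. A proof of the conjecture by OpenAI is reported in arXiv:2612.19070. We have not verified it, and keep the conjecture as an explicit hypothesis.

## 3. SIMULATION

An exact network *accepts* a word $w$ if its output $y(w)$ after reading $w$ is 1. It simulates the minimal automaton of its language in Siegelmann's sense: decode a reachable vector as the language accepted from it, and encode a state by any reachable vector that decodes to it. Conversely, adding up her Boolean variables over the accepting states gives an exact network for any regular language.

A *$k$-sum* is a function $\omega_0+\sum_{i=1}^k\omega_i\,\varrho\circ L_i$, where the $L_i$ are affine functions of several variables. We describe networks by *signals*. These are real variables, each updated by a nonconstant $k$-sum of the current signals and the next letter. Give each signal its own $k$ neurons. The signals are then affine functions of the state, and the system has the form (1). Since different signals use different neurons, their initial values can be prescribed freely.

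The upper bounds need more notation. For a nonempty word $w$, let $p(w)\in\mathbb R^N$ be the argument of $\varrho$ in the last step. We call its coordinates *potentials*. For a letter $u$,

$$p(u)=Ax(0)+bu+c,\qquad p(wu)=A\varrho(p(w))+bu+c. \tag{2}$$

The *parameters* are the $W=N^2+4N+1$ entries of $A,b,c,d,d_0$ and $Ax(0)$. Let $F$ be the field they generate. Let $\mathcal C$ be the set of integer combinations of the parameters and 1 with multipliers in $[-2,2]$, so that $|\mathcal C|\le5^{W+1}$.

To allow for the oddness of tanh, put $G=\{1,-1\}$ if $\varrho=\tanh$, and $G=\{1\}$ otherwise. Two numbers are *equivalent* if they differ by a factor in $G$. Let $\Pi_t$ be the finite set of numbers equivalent to a potential of a word of length at most $t$. A *coincidence by time $t$* is a true equation

$$\gamma_0+\sum_{j=1}^k\gamma_j\,\varrho(p_j)=0,\qquad 1\le k\le 2N, \tag{3}$$

in which all $\gamma_j\in\mathcal C$, the coefficients $\gamma_1,\dots,\gamma_k$ are nonzero, and the arguments $p_j\in\Pi_t$ are pairwise inequivalent. Let $\Sigma_t$ be the set of all arguments of such coincidences. Clearly $\Sigma_1\subseteq\Sigma_2\subseteq\cdots$.

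## 4. MAIN RESULTS

We state the lemmas and derive the theorems from them. The lemmas are proved in Section 5.

### 4.1. The Lower Bound

**Lemma 1.** Let $\varrho$ be continuous and satisfy $(\star)$.

(a) Every function on $\{0,1\}^3$ is the restriction of an 8-sum.

(b) There is a 2-sum $\Gamma(e,x)$ with $\Gamma(0,x)=0$ for all $x$, such that $q(x)=\Gamma(1,x)-1$ has an orbit of every least period $P\ge2$.

(c) Let $\mathcal B$ be a finite set of pairs of nonzero reals. There are $H\ge1$ and an 8-sum $V(a,b_1,b_2)$, vanishing whenever one of its arguments does, such that $V([-H,H],b_1,b_2)\supseteq[-H,H]$ for all $(b_1,b_2)\in\mathcal B$.

An orbit of $q$ will serve as a clock. With $V$ we can reject an input if a clock passes a marked point while it is being watched. The next lemma shows that such prohibitions can force a very long wait.

**Lemma 2.** Let $P_k=2^{2^{K-k}}$ for $0\le k\le K$, and put $\ell_{-1}=P_0^2-1$. For positive integers $\ell_0,\dots,\ell_K$ let

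$$I_k=\{\ell_{k-1}+2,\ \dots,\ \ell_{k-1}+\ell_k+1\}.$$

The following are equivalent:

(i) for each $k=0,\dots,K$, the set $I_k$ contains no multiple of $P_k$ and no multiple of $P_k+1$;

(ii) $\ell_k=P_k-1$ for each $k=0,\dots,K$.

**Theorem 1.** If $\varrho$ is continuous and satisfies $(\star)$, then for all $n\ge2$,

$$S_\varrho(32n+52)>2^{2^{n^2}}.$$

*Proof.* Put $K=n^2$ and

$$w^*=0^{P_0-2}1\;0^{P_1-2}1\cdots0^{P_K-2}1 .$$

We build an exact network that accepts just the four words of $w^*\{0,1\}^2$. These are longer than $P_0$, so the minimal automaton has more than $P_0=2^{2^K}$ states.

For a given input, let $t_k$ be the position of the $k$th 1, with the conventions $t_0=0$ and $u_0=1$. *Phase $k$* consists of the times $t_k\le t<t_{k+1}$. Its length is $\ell_k=t_{k+1}-t_k$.

1. *Control.* Boolean signals $r_i$ ($i\in\mathbb Z_n$) and $h_j$ ($j\in\mathbb Z_{n+1}$) indicate the residues of the current phase modulo $n$ and $n+1$. They stay fixed on letter 0 and shift cyclically on letter 1.

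   We also keep $e_i(t)=u_t\,r_i(t)$, through the update $e_i(t+1)=u_{t+1}r_{i-1}(t)$. Thus $e=\sum_ie_i$ equals 1 precisely at the first instant of a phase.

   The phases $0,\dots,K+1$ have different pairs of residues, because $K+1<n(n+1)$. Let $(i^*,j^*)$ be the pair for $K+1$. Writing $+$ for the next value, add two signals, initially zero:
   $$f^+=r_{i^*}h_{j^*}(1-g),\qquad g^+=\max(g,\ r_{i^*}h_{j^*}).$$
   Then $f(t)=1$ precisely at $t=T+1$, where $T=t_{K+1}$. If there is no $(K+1)$th 1, then $f$ stays zero. By Lemma 1(a), each of these $3n+3$ signals costs at most eight neurons.

2. *Clocks.* For $\nu=0,1$ and $0\le k\le K$, choose an orbit $\xi_k^\nu:\mathbb Z\to\mathbb R$ of least period $P_k+\nu$, so that $q(\xi_k^\nu(m))=\xi_k^\nu(m+1)$. We build the following once for each $\nu$ and drop the superscript.

   If $(i,j)$ is the pair of residues of $k$, set
   $$\sigma_{ij}=\xi_{k+1}(1)\quad(0\le k<K),\qquad \tau_{ij}=\xi_k(-1)\quad(0\le k\le K).$$
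   All other entries are zero. A waiting clock $\alpha$, a watched clock $\beta$ and a marker $\mu$ obey
   $$\begin{aligned}
   \alpha^+&=-1+\Gamma(1-e,\alpha)+\textstyle\sum_i\Gamma\bigl(e_i,\sum_j\sigma_{ij}h_j\bigr),\\
   \beta^+&=-1+\Gamma(1-e,\beta)+\Gamma(e,\alpha),\\
   \mu^+&=-1+\textstyle\sum_i\Gamma\bigl(r_i,\sum_j\tau_{ij}h_j\bigr),
   \end{aligned}$$
   with $\alpha(0)=\xi_0(\ell_{-1}+1)$, $\beta(0)=1$ and $\mu(0)=0$. This costs $4n+6$ neurons for each $\nu$.

   In each line exactly one $\Gamma$ has first argument 1 and the others vanish, so the line applies $q$ to the selected value. At the start of a phase, $\beta$ takes over from $\alpha$, and $\alpha$ is reloaded. By induction, at time $t=t_k+m$ of phase $k\le K$,
   $$\alpha(t+1)=\xi_{k+1}(m+2)\ \ (\text{if }k<K),\qquad \beta(t+1)=\xi_k(\ell_{k-1}+m+2),\qquad \mu(t+1)=\xi_k(0).$$
   Hence $\beta^\nu-\mu^\nu$ vanishes at one of the times $0,\dots,T$ if and only if some $I_k$ contains a multiple of $P_k+\nu$. By Lemma 2, both differences stay nonzero through time $T$ if and only if the input begins with $w^*$.

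3. *Output.* Let $\mathcal B$ be the set of pairs $(\beta^0-\mu^0,\beta^1-\mu^1)$ that occur at times $0,\dots,T$ on input $w^*$. It contains $(1,1)$. Take $V$ from Lemma 1(c) and add the signals
   $$a^+=V(a,\ \beta^0-\mu^0,\ \beta^1-\mu^1),\qquad y^+=V(a,f,1),\qquad y(0)=0.$$
   They do not affect the earlier signals.

   The output can be nonzero only at time $T+2$. If the input does not begin with $w^*$, then $a(T+1)=0$, so the output is always zero. If it does, then $y(T+2)$ is obtained from $a(0)$ by one fixed composition of maps $V(\cdot,b_1,b_2)$ with $(b_1,b_2)\in\mathcal B$. The image of $[-H,H]$ under this composition contains $[-H,H]$. Choose $a(0)$ so that $y(T+2)=1$.

The number of neurons is $8(3n+3)+2(4n+6)+16=32n+52$. ■

### 4.2. The Upper Bounds

The network above runs through very long orbits but depends on few coincidences. The following lemma shows that coincidences control the number of states in general.

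**Lemma 3.** Consider an exact network with any activation function. Suppose that $|\Sigma_t|\le M$ for all $t$, where $M\ge1$, and that $\Sigma_t\ne\Sigma_{t+1}$ for at most $J$ values of $t$. Then its language is accepted by an automaton with at most $(5MN)^{(N+1)^{J+1}}$ states.

Call $\varrho$ *free* if, for every $k$ and all distinct reals $p_1,\dots,p_k$,

$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q\bigl(p_1,\dots,p_k,\varrho(p_1),\dots,\varrho(p_k)\bigr)\ge k .$$

We consider two Banach spaces of activation functions.

- $X_0$ consists of the continuous functions with finite limits at $\pm\infty$, under the supremum norm. Property $(\star)$ holds on an open dense subset.
- $X_1$ consists of the functions holomorphic on $|\operatorname{Im}z|<1$ and real on $\mathbb R$ for which the norm $|\varrho(0)|+\sup|\varrho'(z)\cosh^2z|$ is finite. Every function at distance less than 1 from tanh is strictly increasing and satisfies $(\star)$.

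**Lemma 4.** The free functions are residual in $X_0$ and in $X_1$.

**Theorem 2.** If $\varrho$ is free, then every exact network accepts a regular language, and

$$S_\varrho(N)\le(10N^2W)^{(N+1)^{W+1}},\qquad W=N^2+4N+1.$$

In particular, this holds for a residual set of functions in each of $X_0$ and $X_1$.

*Proof.* A free function is not tanh, since $\tanh0=0$. Thus $G=\{1\}$.

Regard each coincidence by time $t$ as an affine form over $F$ in variables $X_p$, $p\in\Pi_t$. Let $D_t$ be the dimension of the span of these forms. They have the common zero $X_p=\varrho(p)$, so their linear parts also have rank $D_t$. Therefore

$$\operatorname{trdeg}_{\mathbb Q}F(\varrho(\Pi_t))\le W+|\Pi_t|-D_t .$$

By (2), this field contains $\Pi_t$. Freeness makes the left side at least $|\Pi_t|$, so $D_t\le W$.

Choose a basis of the span among the coincidences. A variable that occurs in any coincidence occurs in a member of this basis. Thus $|\Sigma_t|\le2NW$, and $\Sigma_t$ can grow only when $D_t$ does. Apply Lemma 3 with $M=2NW$ and $J=W$. The last assertion follows from Lemma 4. ■

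The addition formula of tanh produces many algebraic relations among its values, so a further argument is needed there. *Schanuel's conjecture* asserts that $\mathbb Q(z_1,\dots,z_k,e^{z_1},\dots,e^{z_k})$ has transcendence degree at least $k$ whenever the $z_i$ are linearly independent over $\mathbb Q$. We use it only for real $z_i$.

**Lemma 5.** Assume Schanuel's conjecture. There is an absolute constant $\kappa$ such that every tanh network of $N$ neurons has $|\Sigma_t|\le2^{2^{\kappa N}}$ for all $t$.

**Theorem 3.** Assume Schanuel's conjecture. If $\varrho$ is tanh or the logistic function, then

$$S_\varrho(N)\le2^{2^{2^{2^{O(N)}}}}.$$

*Proof.* For tanh, apply Lemma 3 with $M=J=2^{2^{\kappa N}}$. The logistic function is $(1+\tanh(x/2))/2$. An affine change of state therefore turns a logistic network into a tanh network of the same size. ■

## 5. PROOFS OF THE ABOVE LEMMAS

*Proof of Lemma 1.* Put $\theta(x)=(\varrho(\lambda x)-t_-)/(t_+-t_-)$. As $\lambda\to\infty$, this tends to 0 for $x<0$ and to 1 for $x>0$.

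(a) This is Siegelmann's interpolation argument. Map $\{0,1\}^3$ affinely onto $\{0,\dots,7\}$. The matrix $\bigl(\theta(i-j+\frac12)\bigr)_{i,j=0}^7$ tends to a triangular matrix with unit diagonal. For large $\lambda$ it is invertible, so any eight values can be interpolated.

(b) Let $\Gamma(e,x)=6\,[\theta(x-1)-\theta(x-1-2e)]$. For large $\lambda$ we have $q(0)<0$, $q(2)>4$ and $q(4)<0$. The images of $[0,2]$ and of $[2,4]$ thus both contain $[0,4]$.

We use a standard fact (Li and Yorke 1975). If $q$ is continuous and compact intervals $J_0,\dots,J_P=J_0$ satisfy $q(J_i)\supseteq J_{i+1}$, then some $x$ has $q^P(x)=x$ and $q^i(x)\in J_i$ for all $i\le P$. Take $J_0=[2,4]$ and $J_1=\dots=J_{P-1}=[0,2]$. The orbit stays in $[0,4]$, so it avoids 2. It visits $(2,4]$ exactly once in $P$ steps, so its least period is $P$.

(c) For $b=(b_1,b_2)$ put

$$D_b(z)=\varrho(z+b_1+b_2)-\varrho(z+b_1)-\varrho(z+b_2)+\varrho(z).$$

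This function tends to 0 at $\pm\infty$, and vanishes identically if $b_1b_2=0$. For $b\in\mathcal B$ it does not vanish identically. Otherwise $\varrho(z+b_1)-\varrho(z)$ would be periodic with limit 0, hence zero. Then $\varrho$ would be periodic, contrary to $(\star)$.

For $b\in\mathcal B$, the function $D_b$ is even about at most one point, since two such points would make it periodic. Choose $z_0$ about which none of these finitely many functions is even, and set

$$V(a,b_1,b_2)=\omega\,[D_b(z_0+a)-D_b(z_0-a)].$$

This 8-sum vanishes when any argument does. For $b\in\mathcal B$, the bracket is continuous, odd in $a$, and not identically zero. Choose $H\ge1$ so that each bracket is nonzero somewhere in $[-H,H]$. For large $\omega$, each $V(\cdot,b_1,b_2)$ takes values above $H$ and below $-H$ on that interval, and hence all values between. ■

*Proof of Lemma 2.* Write $P=P_k$, and note that $P_{k-1}=P^2$ for $k\ge1$.

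Under (ii), $I_k=\{P^2+1,\dots,P^2+P-1\}$. This set lies strictly between the consecutive multiples $P^2$ and $P^2+P$ of $P$. It also lies strictly between the consecutive multiples $P^2-1$ and $P^2+P$ of $P+1$.

Now assume (i). Since $I_k$ consists of $\ell_k$ consecutive integers, $\ell_k\le P_k-1$ for every $k$. Equality holds for $k=K$, because $P_K=2$. Suppose it holds for some $k\ge1$. Then $I_k$ fills a gap between multiples of $P$, so

$$I_k=\{jP+1,\dots,jP+P-1\},\qquad jP=\ell_{k-1}+1,\quad j\ge1.$$

If $j<P$, this set contains $j(P+1)$. Hence $j\ge P$ and $\ell_{k-1}\ge P_{k-1}-1$. So equality holds for $k-1$ too. ■

*Proof of Lemma 3.* We remember only the potentials that lead up to early coincidences, together with the equalities among the others. If no new argument of a coincidence appears for long enough, this information determines the output forever.

Fix $s\ge1$, put $s'=(5MNs)^N$, and suppose that

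$$\Sigma_{s'}=\Sigma_s. \tag{4}$$

We show that $s'$ states suffice.

For each $p\in\Sigma_s$, choose a word of length at most $s$ with a potential equivalent to $p$. Let $C$ consist of all numbers equivalent to potentials of nonempty prefixes of the chosen words. Then $\Sigma_s\subseteq C\subseteq\Pi_s$ and $|C|\le2MNs$. Write $A_l$ for the $l$th row of $A$. Every member of $C$ has the form

$$\varepsilon\,(A_l\,x'+b_lu'+c_l),\qquad \varepsilon\in G,\quad u'\in\{0,1\}, \tag{5}$$

where either $x'=x(0)$ or $x'=\varrho(p')$ with $p'\in C^N$.

The *pattern* $\Lambda(w)$ of a nonempty word is the set of $z\in\mathbb R^N$ such that

- $z_i=p_i(w)$ whenever $p_i(w)\in C$;
- $z_i=\varepsilon z_j$ whenever $\varepsilon\in G$ and $p_i(w)=\varepsilon p_j(w)$.

It contains $p(w)$. In a pattern, each coordinate in turn is a given member of $C$, zero, plus or minus an earlier coordinate, or unconstrained. The number of patterns is therefore at most $R=(|C|+2N)^N\le(4MNs)^N<s'$.

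**Proposition 1.** Assume (4). If $1\le|w|\le s'$ and $z\in\Lambda(w)$, then

$$d\cdot\varrho(z)+d_0=y(w)\qquad\text{and}\qquad A\varrho(z)+bu+c\in\Lambda(wu)\quad(u=0,1).$$

*Proof.* The assertion is a list of equations, each affine in $\varrho(z)$ and true at $z=p(w)$. They are of three kinds:

$$\begin{aligned}
d\cdot\varrho(z)+d_0&=y(w),\\
A_i\varrho(z)+b_iu+c_i&=\varepsilon\,(A_j\varrho(z)+b_ju+c_j),\\
A_i\varrho(z)+b_iu+c_i&=p\qquad(p\in C).
\end{aligned}$$

Take one of them and set $z=p(w)$. In the third kind, replace $p$ by its expression (5). Move everything to one side and collect the terms with equivalent arguments.

At most $2N$ values of $\varrho$ occur, each parameter occurs at most twice, and $y(w)\in\{0,1\}$ by exactness. So either all the terms in $\varrho$ cancel, or the result is a coincidence by time $s'$. In both cases, (4) shows that every equivalence class outside $C$ has total coefficient zero. The expression (5) contributes nothing to these classes.

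Now move $z$ within $\Lambda(w)$. The coordinates with $p_i(w)\in C$ do not change. The coordinates of any other class move together, with the same relative signs, so their contribution remains zero. The equation therefore stays true. ■

Let $\mathcal S_t=\{\Lambda(w):1\le|w|\le t\}$. These sets increase, so $\mathcal S_t=\mathcal S_{t+1}$ for some $t\le R$. For each $\Lambda\in\mathcal S_t$, fix a word $w_\Lambda$ of length at most $t$ with that pattern.

Define an automaton whose states are the members of $\mathcal S_t$ and a start state. The start state has the network's output on the empty word, and moves to $\Lambda(u)$ on letter $u$. State $\Lambda$ has output $y(w_\Lambda)$, and moves to $\Lambda(w_\Lambda u)\in\mathcal S_t$.

By Proposition 1 and induction, after any nonempty word $v$ the vector $p(v)$ belongs to the automaton's current state. That state need not equal $\Lambda(v)$, since further coincidences may occur after time $s'$. Membership is enough, however: by Proposition 1, the output of the state is $y(v)$. So $R+1\le s'$ states suffice.

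Finally, let $s_0=1$ and $s_{k+1}=(5MNs_k)^N$. Since $\Sigma_t$ grows at most $J$ times, (4) holds with $s=s_k$ for some $k\le J$. From $5MNs_{k+1}\le(5MNs_k)^{N+1}$ we obtain $s_{J+1}\le(5MN)^{(N+1)^{J+1}}$. ■

*Proof of Lemma 4.* Let $X$ be either space. Convergence in $X$ implies uniform convergence on $\mathbb R$. The $C^1$ functions are dense in $X$, and $X$ contains $\varphi_j(x)=x^{j-1}e^{-x^2}$ for all $j\ge1$.

Let $\Omega\subseteq\mathbb R^k$ be the set of tuples with distinct coordinates, and write it as a countable union of compact sets $B$. If freeness fails at $p\in\Omega$, then $(p,\varrho(p))$ lies in an algebraic set $Z\subseteq\mathbb R^{2k}$, defined over $\mathbb Q$, of dimension less than $k$. There are countably many triples $(k,B,Z)$. It thus suffices to show that each set

$$E=\{\varrho\in X:\ (p,\varrho(p))\in Z\text{ for some }p\in B\}$$

is nowhere dense. It is closed, by compactness of $B$.

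Let $\varrho\in X$ be $C^1$. For $p\in\Omega$ the matrix $\Phi(p)=(\varphi_j(p_i))_{i,j\le k}$ is invertible, being a Vandermonde matrix with rescaled rows. If $\varrho+\sum_j\eta_j\varphi_j\in E$, then $\eta$ lies in the image of $Z\cap(\Omega\times\mathbb R^k)$ under the $C^1$ map

$$(p,v)\mapsto\Phi(p)^{-1}(v-\varrho(p)).$$

Since $Z$ is a finite union of manifolds of dimension less than $k$, this image has measure zero in $\mathbb R^k$. So there are arbitrarily small perturbations of $\varrho$ outside $E$. By density of the $C^1$ functions, $E$ has empty interior. ■

*Proof of Lemma 5.* We confine the arguments of all coincidences to a rational vector space of small dimension, and then count inside that space. Both steps use the following known property of tanh (Sussmann 1992). The proof by poles is as in Fefferman (1994).

**Proposition 2.** Let $p_1,\dots,p_k$ be reals with distinct absolute values, let $\gamma_1,\dots,\gamma_k\ne0$, and let $\eta_1,\dots,\eta_k$ be real. If $\sum_j\gamma_j\tanh(p_j+\eta_js)$ is constant for $s\in\mathbb R$, then all $\eta_j=0$.

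*Proof.* By oddness we may assume all $\eta_j\ge0$. The $p_j$ remain distinct. Suppose that the largest slope $\eta_j$ is positive, and continue the sum to complex $s$. At $s=(i\pi/2-p_j)/\eta_j$ the $j$th term has a pole. Every other term is regular there, since its argument has either imaginary part in $[0,\pi/2)$ or nonzero real part. The sum is therefore not constant. ■

**Proposition 3.** Under Schanuel's conjecture, all the sets $\Sigma_t$ lie in one $\mathbb Q$-subspace $U\subseteq\mathbb R$ of dimension at most $2NW$.

*Proof.* For a finite-dimensional $\mathbb Q$-subspace $U$, write $e^U=\{e^p:p\in U\}$ and

$$\delta(U)=\dim U-\operatorname{trdeg}_FF(e^U).$$

If $U\subseteq U'$, then $\delta(U)\le\delta(U')$. Equality holds only if the exponentials of a basis of $U'$ modulo $U$ are algebraically independent over $F(e^U)$.

When $U$ is the span of $\Pi_t$, equation (2) gives $U\subseteq F(e^U)$. Schanuel's conjecture then yields $\delta(U)\le W$. The same bound follows for every subspace of such a span.

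Suppose that a coincidence (3) has an argument outside a subspace $U$, and let $U'$ be spanned by $U$ and $p_1,\dots,p_k$. We claim that $\delta(U')>\delta(U)$. Choose a basis $\zeta=(\zeta_1,\dots,\zeta_l)$ of $U'$ modulo $U$, scaled so that

$$p_j=v_j+m_j\cdot\zeta,\qquad v_j\in U,\quad m_j\in\mathbb Z^l.$$

Some $m_j$ is nonzero. The left side of (3) is a rational function of $e^{\zeta_1},\dots,e^{\zeta_l}$ over $F(e^U)$. If $\delta(U')=\delta(U)$, this rational function vanishes identically. Its denominators are positive at positive arguments, so

$$\gamma_0+\sum_j\gamma_j\tanh(v_j+m_j\cdot z)=0\qquad\text{for all }z\in\mathbb R^l .$$

Restricting to the line through $\zeta$ in the direction of a nonzero $m_j$ contradicts Proposition 2. This proves the claim.

Start from $U=0$, and adjoin the arguments of a coincidence whenever they are not all in $U$. Each step raises $\delta$, and raises the dimension by at most $2N$. There are at most $W$ steps. ■

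For the count we use a theorem of Amoroso and Viada (2009), which sharpens Evertse *et al.* (2002):

> Let $a_1,\dots,a_m\in\mathbb C^*$, and let $\mathcal G\subseteq(\mathbb C^*)^m$ be a group of finite rank $r$. Then $a_1x_1+\dots+a_mx_m=1$ has at most $(8m)^{4m^4(m+r+1)}$ solutions in $\mathcal G$ for which no nonempty subsum of the left side vanishes.

Fix $k\le2N$ and the coefficients of (3). We count the solutions $p\in U^k$ whose coordinates have distinct absolute values. Multiplying (3) by $\prod_j(e^{2p_j}+1)$ gives the equivalent equation

$$\sum_{I\subseteq\{1,\dots,k\}}\tilde\gamma_I\,e^{2p_I}=0,\qquad p_I=\sum_{j\in I}p_j . \tag{6}$$

It has fixed coefficients and at most $n=4^N$ terms. Discard the terms with $\tilde\gamma_I=0$.

For each solution, partition the remaining terms into minimal vanishing subsums. There are at most $n^n$ partitions. Dividing a block by the negative of one of its terms gives an equation of the quoted type, with $m<n$ and with group $(e^U)^m$ of rank at most $2nNW$. Hence the tuple of differences $p_I-p_{I'}$ within a given block takes at most

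$$Q=(8n)^{4n^4(n+2nNW+1)}$$

values.

Suppose that two solutions $p,p'$ have the same partition and the same differences within all blocks. Every point $p+s(p'-p)$ has those differences too, so it satisfies (6), and hence (3). Proposition 2 gives $p=p'$.

There are thus at most $(nQ)^n=2^{2^{O(N)}}$ solutions, each with at most $2N$ coordinates. The number of choices of $k$ and of the coefficients is at most $2N\cdot5^{(W+1)(2N+1)}$. Multiplying these bounds proves the lemma. ■
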